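# A short proof of logarithmic regret for bandit correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** In bandit correlation clustering, a graph with random edge weights of unknown means is clustered repeatedly, and each clustering reveals samples of the weights it pays for. Gullo, Mandaglio and Tagarelli (2023) give a logarithmic regret bound for their CC-CLCB algorithm with an approximation oracle, relying on the reverse-amortization analysis of Wang and Chen (2017). We show that two counting inequalities, joined by Cauchy–Schwarz, can replace that analysis. We provide (1) a self-contained proof with no sampling thresholds, which also halves the coefficient of the logarithm; (2) a gap-free bound from the same computation; (3) a counterexample showing that optimistic initialization, a hypothesis implicit in the original proof, cannot be dropped, together with a guarantee for arbitrary initialization.

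**Keywords** Correlation clustering · Combinatorial multi-armed bandit · Regret analysis · Approximation oracle · Self-bounding inequality

## 1 Introduction

*Correlation clustering* asks for a partition of the vertices of a graph in which every edge carries two costs, one paid if its endpoints are separated and the other paid if they are kept together (Bansal et al. 2004). In the minimization version, MIN-CC, the total cost should be as small as possible.

**Learning the weights while clustering.** Gullo et al. (2023) let the costs be random with unknown means, and model repeated clustering as a *combinatorial multi-armed bandit* (CMAB). Their CC-CLCB algorithm passes lower confidence bounds on the means to an approximation oracle. Their main result, Theorem 1 of that paper, bounds its regret after $T$ rounds by an explicit $\mathcal O(\log T)$ expression. Their proof checks two properties of the loss and refers to Wang and Chen (2017) for the main argument, which determines for each arm how many samples make it harmless.

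No such number of samples has to be identified. Consider the rounds in which a poor clustering is played although the estimates and the oracle behave well. If arm $p$ occurs in $n_p$ of these rounds, their regret is *at most* a multiple of $\sum_p\sqrt{n_p}$ and *at least* a positive linear combination of the $n_p$. Comparing the two bounds proves the theorem.

**Contributions.**

- We prove the bound of Gullo et al. for every graph and every $(\alpha,\beta)$-approximation oracle, keeping its dependence on the gap of each arm and lowering the coefficient of $\ln T$ from 48 to 24 (Sect. 4.1). Only the Hoeffding and Cauchy–Schwarz inequalities are used without proof.
- We identify the parts of the earlier analysis that become unnecessary, and obtain a gap-free bound (Sect. 4.2).
- We make one hypothesis explicit. The analysis invoked by Gullo et al. treats unobserved arms optimistically, whereas their pseudocode permits arbitrary initial estimates. With arbitrary estimates the stated theorem is false, even on a single edge. We show this and prove a replacement for that case (Sect. 4.3).

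Earlier analyses are reviewed in Sect. 2, and notation is fixed in Sect. 3. Appendix A.2 covers maximization.

## 2 Background and related work

### 2.1 Optimistic algorithms for combinatorial bandits

Chen et al. (2016) prove logarithmic regret for the CUCB algorithm with approximation oracles. For linear rewards and exact oracles, Kveton et al. (2015) obtain the optimal dependence on the number of arms and the size of a superarm, through an infinite cascade of events that count under-sampled arms.

Wang and Chen (2017) replace the cascade by *reverse amortization*, in which the errors of well-sampled arms are charged to under-sampled ones. This is the simplest earlier route we know to the bound considered here. It is also used in later work, e.g., Liu et al. (2022). The clipping method of Simchowitz and Jamieson (2019) plays a similar role in reinforcement learning.

### 2.2 Self-bounding arguments

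Bounding the regret in terms of itself is an established technique in online learning (Gaillard et al. 2014; Wei and Luo 2018; Zimmert and Seldin 2021). The uses closest to ours are by Zimmert et al. (2019), for a regularized-leader semi-bandit algorithm, and by Jin et al. (2021), for estimation errors in Markov decision processes.

Our other ingredients are also known. Summing confidence widths to square roots of counts is the usual worst-case analysis of optimism (e.g., Jaksch et al. 2010). He et al. (2021), among others, apply a worst-case estimate to the suboptimal rounds alone. Steps 1 and 2 of our proof follow the standard CUCB reduction of the papers in Sect. 2.1. What we add is the observation that these ingredients give the full arm-by-arm bound directly, even with an approximation oracle.

## 3 Problem definition

We use the model of Gullo et al. (2023). Let $G=(V,E)$ be a finite graph with $E\neq\emptyset$. Each edge $e$ has two *base arms*, $e^{in}$ and $e^{out}$, whose outcomes are its negative-type and positive-type weights, respectively. Let $\mathcal S$ be the set of all $2|E|$ arms. The outcome of arm $p$ lies in $[0,1]$ and has unknown mean $\mu_p$.

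A clustering $\mathcal C$ selects $e^{in}$ if the endpoints of $e$ share a cluster, and $e^{out}$ otherwise. The selected arms form a set $\mathcal S_{\mathcal C}$ of size $|E|$. For a nonnegative vector $x$, put

$$\bar d_x(\mathcal C)=\sum_{p\in\mathcal S_{\mathcal C}}x_p,\qquad \mathrm{OPT}=\min_{\mathcal C}\bar d_\mu(\mathcal C),\qquad \mathcal M=\max_{\mathcal C}\bar d_\mu(\mathcal C).$$

In round $t$, the learner picks $\mathcal C_t$ and then observes fresh outcomes of the arms in $\mathcal S_{\mathcal C_t}$. Outcomes within a round may be dependent. Whether an arm is observed is decided before its outcome is drawn, so the successive observations of a fixed arm are i.i.d. We extend each such sequence by independent copies after the last round.

**Definition 1** (*Approximation oracle*) Let $\alpha,\beta\in(0,1]$. A call on a nonnegative vector $x$ *succeeds* if it returns a clustering $\mathcal C$ with $\bar d_x(\mathcal C)\le\frac1\alpha\min_{\mathcal C'}\bar d_x(\mathcal C')$. An $(\alpha,\beta)$-approximation oracle succeeds with probability at least $\beta$ at every call, whatever the input.

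**Definition 2** (*Approximation regret*) The regret after $T$ rounds is

$$Reg(T)=\mathbb E\Big[\sum_{t=1}^T\bar d_\mu(\mathcal C_t)\Big]-T\Big[\beta\,\frac{\mathrm{OPT}}\alpha+(1-\beta)\mathcal M\Big].\tag{1}$$

**Definition 3** (*Gaps*) Let $\Delta_{\mathcal C}=\max\{0,\bar d_\mu(\mathcal C)-\mathrm{OPT}/\alpha\}$ and $\Delta_{max}=\max_{\mathcal C}\Delta_{\mathcal C}$. For an arm $p$, let $\Delta^p_{min}$ be the least positive $\Delta_{\mathcal C}$ with $p\in\mathcal S_{\mathcal C}$. If there is none, set $\Delta^p_{min}=\infty$ and $1/\Delta^p_{min}=0$.

The explicit form of the main theorem of Gullo et al. (their Eq. 17) is

$$Reg(T)\le\frac23\pi^2|E|\Delta_{max}+4|E|+\sum_{p\in\mathcal S}\frac{48|E|\ln T}{\Delta^p_{min}}.\tag{2}$$

## 4 Regret analysis of CC-CLCB

### 4.1 Optimistic initial estimates

**The CC-CLCB algorithm.** Let $N_{p,t}$ be the number of observations of arm $p$ before round $t$. When $N_{p,t}\ge1$, let $\hat\mu_{p,t}$ be their average and let $\rho_{p,t}=\sqrt{3\ln t/(2N_{p,t})}$. In this notation the algorithm reads as follows.

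> **Algorithm 1** CC-CLCB (Gullo et al. 2023)
>
> **Input:** $G$, $T$, an oracle, and initial estimates $\nu\in[0,1]^{\mathcal S}$.
>
> For $t=1,\dots,T$:
> 1. For each arm $p$, set $\tilde\mu_{p,t}=\nu_p$ if $N_{p,t}=0$, and $\tilde\mu_{p,t}=\max\{\hat\mu_{p,t}-\rho_{p,t},0\}$ otherwise.
> 2. Let $\mathcal C_t$ be the oracle's answer on the vector $\tilde\mu_t$.
> 3. Observe the arms in $\mathcal S_{\mathcal C_t}$ and update their counts and averages.

We call the initialization *optimistic* if $\nu_p\le\mu_p$ for all $p$. The choice $\nu=0$ is always optimistic. It amounts to giving unobserved arms an infinite confidence radius, which is the convention of Wang and Chen (2017) on which the original proof rests.

**Theorem 1** *With an $(\alpha,\beta)$-approximation oracle and optimistic initialization, CC-CLCB satisfies, for every $T\ge1$,*

$$Reg(T)\le 2|E|\Delta_{max}+\sum_{p\in\mathcal S}\frac{(4+24\ln T)\,|E|}{\Delta^p_{min}}.\tag{3}$$

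*It also satisfies Eq. (2) for every $T\ge1$.*

**Proof** Write $\Delta_t=\Delta_{\mathcal C_t}$, $\mathcal S_t=\mathcal S_{\mathcal C_t}$ and $L=1+6\ln T$. Call round $t$ *regular* if the oracle succeeds and $|\hat\mu_{p,t}-\mu_p|\le\rho_{p,t}$ for every arm with $N_{p,t}\ge1$. Let $\mathcal T$ be the set of regular rounds with $\Delta_t>0$, and let $R=\sum_{t\in\mathcal T}\Delta_t$.

*Step 1: reduction to $R$.* The average of $n$ i.i.d. variables in $[0,1]$ misses its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Hoeffding 1963). For $\varepsilon=\sqrt{3\ln t/(2n)}$ this is $2t^{-3}$. By a union bound over the arms and over $1\le n<t$, round $t$ is irregular with probability at most $1-\beta+4|E|(t-1)/t^3$. Since

$$\sum_{t\ge2}\frac{t-1}{t^3}\le\sum_{t\ge2}\frac1{t(t+1)}=\frac12,$$

the expected number of irregular rounds is at most $T(1-\beta)+2|E|$.

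Put $b=\min\{\mathrm{OPT}/\alpha,\mathcal M\}$. Then $\bar d_\mu(\mathcal C_t)\le b+\Delta_t$ and $\mathcal M=b+\Delta_{max}$, so the last bracket in Eq. (1) is at least $b+(1-\beta)\Delta_{max}$. Hence

$$Reg(T)\le\mathbb E\Big[\sum_{t=1}^T\Delta_t\Big]-T(1-\beta)\Delta_{max}\le\mathbb E[R]+2|E|\Delta_{max}.\tag{4}$$

*Step 2: one round.* Fix $t\in\mathcal T$ and let $x_p=\mu_p-\tilde\mu_{p,t}$. Regularity and optimistic initialization give $0\le x_p\le1$ for all arms, and $x_p\le2\rho_{p,t}$ for those already observed. Thus every arm satisfies $N_{p,t}x_p^2\le6\ln T$, and adding $x_p^2\le1$ gives $(N_{p,t}+1)x_p^2\le L$. The oracle succeeds and $\tilde\mu_t\le\mu$, so $\bar d_{\tilde\mu_t}(\mathcal C_t)\le\mathrm{OPT}/\alpha$. Therefore

$$\Delta_t\le\bar d_\mu(\mathcal C_t)-\bar d_{\tilde\mu_t}(\mathcal C_t)=\sum_{p\in\mathcal S_t}x_p\le\sum_{p\in\mathcal S_t}\sqrt{\frac{L}{N_{p,t}+1}}.\tag{5}$$

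*Step 3: counting twice.* Let $n_p$ be the number of rounds $t\in\mathcal T$ with $p\in\mathcal S_t$. Below, $\sum_p$ ranges over the arms with $n_p>0$, all of which have finite $\Delta^p_{min}$. In the $j$-th round counted by $n_p$ we have $N_{p,t}+1\ge j$. Summing Eq. (5) over $\mathcal T$ therefore gives

$$R\le\sum_p\sum_{j=1}^{n_p}\sqrt{L/j}\le2\sqrt L\,\sum_p\sqrt{n_p}.\tag{6}$$

On the other hand, $\Delta^p_{min}\le\Delta_t$ whenever $t\in\mathcal T$ and $p\in\mathcal S_t$, so

$$\sum_p n_p\Delta^p_{min}=\sum_{t\in\mathcal T}\sum_{p\in\mathcal S_t}\Delta^p_{min}\le|E|\,R.\tag{7}$$

By Eq. (6), Cauchy–Schwarz, and Eq. (7),

$$R^2\le4L\Big(\sum_p n_p\Delta^p_{min}\Big)\Big(\sum_p\frac1{\Delta^p_{min}}\Big)\le R\cdot\sum_{p\in\mathcal S}\frac{4L|E|}{\Delta^p_{min}}.$$

Thus $R\le\sum_{p\in\mathcal S}4L|E|/\Delta^p_{min}$ in every run, and Eq. (4) yields Eq. (3).

For $T\ge2$, Eq. (2) follows because $4\le24\ln T$. For $T=1$, it follows because the first inequality in Eq. (4) gives $Reg(1)\le\Delta_{max}$. $\square$

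### 4.2 Comparison with reverse amortization

The analysis of Wang and Chen (2017) also reaches the inequality $\Delta_t\le\sum_{p\in\mathcal S_t}x_p$. In our notation, it then proceeds in four stages:

1. It rewrites the inequality as $\Delta_t\le2\sum_{p\in\mathcal S_t}\big(x_p-\Delta^p_{min}/(2|E|)\big)$.
2. It assigns each arm a sampling threshold of order $|E|^2\ln T/(\Delta^p_{min})^2$.
3. It bounds each summand by a piecewise charge, according to whether the arm is unobserved, below its threshold, or above it.
4. It sums the charges up to each threshold and substitutes the threshold values.

Step 3 keeps only the sum $\sum_j j^{-1/2}$ from the last stage. It needs no offset, threshold or piecewise charge, and has no parameter to choose. The gaps $\Delta^p_{min}$ enter only through Eq. (7), which is immediate from their definition.

A gap-free bound also follows without splitting the rounds into those with small and large gaps.

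**Corollary 1** *Under the hypotheses of Theorem 1,*

$$Reg(T)\le2|E|\Delta_{max}+2|E|\sqrt{2T(1+6\ln T)}.$$

**Proof** There are $2|E|$ arms and $\sum_pn_p\le|E|T$, so $\sum_p\sqrt{n_p}\le|E|\sqrt{2T}$. Apply Eqs. (6) and (4). $\square$

### 4.3 Arbitrary initial estimates

The pseudocode of Gullo et al. allows any initial estimates, including random ones, and gives unobserved arms radius zero. An arm that is initially overestimated may then never be tried. In fact, on a single edge, $\nu=0$ is the only initialization that works for all weights.

**Theorem 2** *Let $G$ be a single edge and let the oracle be exact ($\alpha=\beta=1$). Fix any distribution of $\nu$ with $\Pr[\nu\ne0]>0$. There are deterministic weights and a constant $c>0$ such that CC-CLCB has $Reg(T)\ge cT$ for all $T$.*

**Proof** There are two arms, and each clustering selects one of them. The arm left out in round 1 has a largest initial estimate. Hence there are an arm $p$ and a number $\delta\in(0,1)$ such that, with some probability $q>0$, arm $p$ is left out in round 1 and $\nu_p>\delta$. This event does not depend on the weights.

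Give $p$ the constant outcome $0$ and the other arm $p'$ the constant outcome $\delta$, so that $\mathrm{OPT}=0$. On the event above, induction gives $\tilde\mu_{p',t}\le\delta<\nu_p=\tilde\mu_{p,t}$ for every $t\ge2$. Thus $p'$ is always played, and $Reg(T)\ge q\delta T$. $\square$

Overestimates can nevertheless be absorbed into the benchmark.

**Theorem 3** *Fix any $\nu\in[0,1]^{\mathcal S}$, and let $\mathrm{OPT}_\nu=\min_{\mathcal C}\sum_{p\in\mathcal S_{\mathcal C}}\max\{\mu_p,\nu_p\}$. With an $(\alpha,\beta)$-approximation oracle, CC-CLCB satisfies Eqs. (2) and (3) when $\mathrm{OPT}_\nu$ replaces $\mathrm{OPT}$ in Definitions 2 and 3. In particular, both bounds hold unchanged if $\nu_p\le\mu_p$ on the arms of one optimal clustering.*

**Proof (sketch)** Optimism is needed only to compare the oracle's answer with the benchmark, and that comparison always holds for $\mathrm{OPT}_\nu$. The complete proof is in Appendix A.1. $\square$

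## 5 Conclusion

The logarithmic regret of CC-CLCB follows from the usual worst-case estimate, applied to the regular rounds with positive gap, and one weighted Cauchy–Schwarz inequality. This proves the bound of Gullo et al. with a smaller leading constant and without reverse amortization. In the absence of prior knowledge, the algorithm should be started from zero estimates for the guarantee to apply.

## Appendix

### A.1: Proof of Theorem 3

Steps 1 and 3 use $\mathrm{OPT}$ only as the fixed number appearing in Definitions 2 and 3, so they remain valid for $\mathrm{OPT}_\nu$.

In Step 2, an unobserved arm may now have $x_p<0$. We still have $x_p^2\le1$, and hence $(N_{p,t}+1)x_p^2\le L$ for every arm. In a regular round, $\tilde\mu_{p,t}\le\max\{\mu_p,\nu_p\}$ for all $p$, so the success of the oracle gives $\bar d_{\tilde\mu_t}(\mathcal C_t)\le\mathrm{OPT}_\nu/\alpha$. This proves Eq. (5), and the two bounds follow as before.

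Finally, $\mathrm{OPT}_\nu\ge\mathrm{OPT}$, with equality if $\nu\le\mu$ on the arms of an optimal clustering. $\square$

### A.2: Regret analysis for maximization

The brevity of the proof does not depend on the structure of clusterings. Consider $m$ arms and finitely many superarms, each containing at most $K$ arms. Assume the expected reward $r_x(S)$ is nonnegative and nondecreasing in $x\in[0,1]^m$, and satisfies

$$|r_x(S)-r_y(S)|\le B\sum_{p\in S}|x_p-y_p|.$$

CUCB uses $\tilde\mu_{p,t}=\min\{\hat\mu_{p,t}+\rho_{p,t},1\}$ for observed arms and $\nu_p\in[\mu_p,1]$ for the others. Its oracle returns a superarm $S_t$ that attains an $\alpha$ fraction of the maximum of $r_{\tilde\mu_t}$ with probability at least $\beta$. Set $\mathrm{OPT}=\max_Sr_\mu(S)$ and $\Delta_S=\max\{0,\alpha\mathrm{OPT}-r_\mu(S)\}$, and derive $\Delta_{max}$ and $\Delta^p_{min}$ from these gaps as before.

**Theorem 4** *In this setting, for every $T\ge1$,*

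$$T\alpha\beta\,\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^Tr_\mu(S_t)\Big]\le m\Delta_{max}+\sum_p\frac{(4+24\ln T)B^2K}{\Delta^p_{min}}.$$

**Proof** Define $\mathcal T$, $R$ and $L$ as in Theorem 1. The left side is at most $\mathbb E[\sum_t\Delta_t]-T(1-\beta)\alpha\mathrm{OPT}$, and $\Delta_{max}\le\alpha\mathrm{OPT}$. By the union bound of Step 1, the expected number of irregular rounds is at most $T(1-\beta)+m$. So the left side is at most $\mathbb E[R]+m\Delta_{max}$.

For $t\in\mathcal T$, the errors $x_p=\tilde\mu_{p,t}-\mu_p$ obey the bounds of Step 2, and monotonicity gives $r_{\tilde\mu_t}(S_t)\ge\alpha\mathrm{OPT}$. Hence

$$\Delta_t\le r_{\tilde\mu_t}(S_t)-r_\mu(S_t)\le B\sum_{p\in S_t}\sqrt{\frac{L}{N_{p,t}+1}}.$$

Step 3 now applies with $B^2L$ in place of $L$ and $K$ in place of $|E|$. $\square$

Taking $m=2|E|$, $K=|E|$ and $B=1$, and comparing constants as in Theorem 1, recovers the MAX-CC bound of Gullo et al. (their Theorems 4 and 5) under optimistic initialization.
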